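# GALERKIN APPROXIMATION CAN DESTROY THE CONVERGENCE OF A DAMPED THREE-STEP ITERATIVE ALGORITHM FOR MIXED QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the contraction condition can be relaxed in the perturbed three-step algorithm of Liu, Zhu, Kang and Ume. We assume that the operator is $m$-strongly monotone and $L$-Lipschitz continuous with $m<L$, that the resolvents are uniformly Lipschitz continuous in the unknown, and that the algorithm has small outer weights and vanishing middle weights. The answer depends on the direction of approximation. If the multi-valued term is the subdifferential of a convex functional approximated monotonically from below, the algorithm converges for all values of the constants that guarantee solvability. For Galerkin approximations, which are monotone from above, this is false. In particular, for an ordinary variational inequality and vanishing weights, decreasing constraint sets allow every resolvent parameter $\rho>0$. Arbitrary graph-convergent perturbations allow $\rho<4m/(L^2-m^2)$, where $4$ is best possible. For every $\rho>2\pi m/(L^2-m^2)$, a suitably refined Galerkin scheme can have bounded nonconvergent orbits, although the unperturbed algorithm converges.

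*Mathematics Subject Classification*: 47J20, 47J25, 49J40.

*Key words and phrases*: Mixed quasi-variational inequality; Perturbed three-step algorithm; Graph convergence; Galerkin approximation; Gap function.

## 1. Introduction

In computations, the constraint of a variational inequality is usually replaced by simpler ones, which are improved as the iteration proceeds. In 1994, Hassouni and Moudafi [4] analysed a perturbed resolvent algorithm of this kind. In 2000, Huang, Bai, Cho and Kang [5] treated a quasi-variational problem. In 2006, Liu, Zhu, Kang and Ume [8] gave a three-step version with errors. These papers need no rate for the graph convergence of the perturbations, because they make the iteration mapping a contraction.

Let $m$ and $L$ be the monotonicity and Lipschitz constants of the operator, $\rho$ the resolvent parameter, and $k$ the Lipschitz constant of the dependence of the constraint on the unknown. In these terms the usual contraction condition, as in Noor and Oettli [13], is

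$$k+\sqrt{1-2\rho m+\rho^2L^2}<1. \tag{1.1}$$

It forces $\rho<2m/L^2$ and $k<1-\sqrt{1-m^2/L^2}$, and it is still used in recent work such as [17]. More is known without perturbations. In 1992, Fukushima [3] showed, for smooth strongly monotone variational inequalities, that the projection step is a descent direction of a gap function for every $\rho$. Gap functions serve as Lyapunov functions in [14, 16]. In 2011, Nesterov and Scrimali [12] reached $k<m/L$ for moving convex sets by solving a sequence of auxiliary inequalities. Wachsmuth [15] showed that this bound is sharp for unique solvability.

In this paper we show that the perturbed algorithm can reach such ranges, but only for some kinds of approximation. With $k_*$ and $\Gamma$ defined in (2.2) and (2.3), under hypotheses (H1)–(H3), and for outer and middle weights tending to zero, the results are as follows.

| Perturbation | Convergence | Counterexample |
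|---|---|---|
| convex functionals $\varphi_n\uparrow\varphi$ | $k<k_*$ (Theorem 4.2) | $k\ge k_*$ (Example 5.3) |
| arbitrary graph-convergent | $\Gamma<4$ (Theorem 4.1) | $\Gamma>4$ (Example 5.2) |
| Galerkin, any refinement schedule | $\Gamma<4$ (Theorem 4.1) | $\Gamma>2\pi$ (Example 5.1) |

Here $k_*>0$ for every $\rho$, and $k_*\to m/L$ as $\rho\to\infty$. For large $L/m$, the admissible size of $k$ therefore has order $m/L$ in the first row, but only $m^2/L^2$ in the other two. Sufficiently slow refinement restores the range $k<k_*$ (Theorem 4.3).

The main results are Theorem 4.2 and Example 5.1, and we have not found either in the literature. We do not determine the exact Galerkin constant in $[4,2\pi]$, and the nonconvergent orbits of Examples 5.1 and 5.2 are constructed only for small weights.

Our Lyapunov function is a gap function as in [3, 16] with a quadratic correction, in the manner of Popov's criterion. That such criteria tolerate one-sided time variation of a nonlinearity is a classical idea in control theory [11].

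## 2. Preliminaries

Let $H$ be a real Hilbert space. Let $g,a,b,c,d:H\to H$, $N:H\times H\times H\to H$ and $f\in H$ be given. Let $W,W_n:H\times H\to2^H$ be maximal monotone in the first argument. Writing

$$Ax=g(x)-N(a(x),b(x),c(x))-f,$$

the problem of [8] is to find $u\in H$ with

$$0\in Au+W(g(u),d(u)). \tag{2.1}$$

Two special cases matter here.

(a) In the *convex case*, $W(\cdot,y)=\partial\varphi(\cdot,y)$ and $W_n(\cdot,y)=\partial\varphi_n(\cdot,y)$, where all the functionals are proper, convex and lower semicontinuous in the first argument.

(b) If, moreover, $g=I$ and $\varphi(\cdot,y)$ is the indicator function $I_K$ of a fixed closed convex set $K$, then (2.1) is the ordinary variational inequality on $K$. The resolvent is then the projection $P_K$.

We use the following standard facts [1, 2]. The resolvent $J=J_\rho^W=(I+\rho W)^{-1}$ of a maximal monotone operator is *firmly nonexpansive*, that is,

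$$\|Jz-Jz'\|^2\le\langle Jz-Jz',z-z'\rangle .$$

For every firmly nonexpansive $J$, the mappings $J$, $I-J$ and $2J-I$ are nonexpansive. Graph convergence of maximal monotone operators is equivalent to pointwise convergence of their resolvents for one, and then for every, $\rho>0$.

Fix $\rho>0$. We assume throughout:

**(H1)** $A$ is $m$-strongly monotone and $L$-Lipschitz continuous, where $0<m<L$.

**(H2)** $I-g$ is $l$-Lipschitz continuous and $d$ is $s$-Lipschitz continuous.

**(H3)** $W_n(\cdot,y)$ graph-converges to $W(\cdot,y)$ for each $y$. For the fixed $\rho$,

$$\|J_\rho^{W(\cdot,x)}z-J_\rho^{W(\cdot,y)}z\|\le\mu\|x-y\|,\qquad\forall x,y,z\in H,$$

and the same inequality holds for every $W_n$.

The constants $l,s,\mu$ may vanish. As in [8], let $k=l+\mu s$. Put

$$\begin{gathered}M=\rho m,\qquad B=\rho\sqrt{L^2-m^2},\qquad S_\pm=\sqrt{(1\pm M)^2+B^2},\\ k_0=\frac{1+M-S_-}{2},\qquad k_*=\frac{S_+-S_-}{2},\qquad a_*=\frac{S_+-S_-}{S_++S_-}.\end{gathered}\tag{2.2}$$

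When $k<\min\{1,M\}$, put

$$\Gamma=\frac{B^2}{(1-k)(M-k)}. \tag{2.3}$$

Every condition on $\Gamma$ includes the requirement $k<\min\{1,M\}$. Since $k_0$ is the smaller root of $4(1-t)(M-t)=B^2$, the condition $\Gamma<4$ is equivalent to $k<k_0$. From $S_+>1+M$ and $k_*=2M/(S_++S_-)$ we get

$$k_0<k_*,\qquad 0<k_*<\min\{1,M\},\qquad\lim_{\rho\to\infty}k_*=m/L.$$

By (H1), $I-\rho A$ is $S_-$-Lipschitz continuous.

**Remark 2.1.** In the notation of [8, Theorem 4.1], one may take $m=1-l-\xi+\zeta-hr$, when this is positive, and $L=1+l+\alpha p+\beta q+hr$. All sharpness statements below refer to the class described by $m,L,\rho,k$.

**Definition 2.1.** Let $\{a_n\}\subset[0,1]$ with $\sum a_n=\infty$. A nonnegative sequence $\{\omega_n\}$ is *negligible* if $\omega_n\le\varepsilon_na_n+\gamma_n$, where $\varepsilon_n,\gamma_n\ge0$, $\varepsilon_n\to0$ and $\sum\gamma_n<\infty$.

**Lemma 2.1.** ([7]) *If $0<\theta\le1$, $\{\omega_n\}$ is negligible, $\alpha_n\ge0$ and $\alpha_{n+1}\le(1-\theta a_n)\alpha_n+\omega_n$ for large $n$, then $\alpha_n\to0$.*

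**Lemma 2.2.** *The same conclusion holds if $\theta>0$ and*

$$\alpha_{n+1}\le(1-\theta a_n)\alpha_n+\omega_n(1+\alpha_n)\quad\text{for large }n.$$

*Proof.* We may assume $\theta\le1$. Eventually $\varepsilon_n\le\theta/2$, and then

$$\alpha_{n+1}\le(1+2\gamma_n)(1-\theta a_n/2)\alpha_n+\omega_n.$$

Apply Lemma 2.1 to $\alpha_n/\prod_{j<n}(1+2\gamma_j)$, and note that the product converges. ∎

**Lemma 2.3.** (Moreau; see [2]) *Let $\psi$ be proper, convex and lower semicontinuous. Then*

$$h(z)=\max_{p\in H}\{\langle z,p\rangle-\tfrac12\|p\|^2-\psi(p)\}$$

*is Fréchet differentiable, the maximum is attained at $\nabla h(z)=(I+\partial\psi)^{-1}z$, and*

$$0\le h(z+y)-h(z)-\langle\nabla h(z),y\rangle\le\tfrac12\|y\|^2,\qquad\forall y,z\in H.$$

## 3. The Perturbed Three-step Algorithm with Damping

Define

$$R(x,z)=x-g(x)+J_\rho^{W(\cdot,d(x))}(z-x+g(x)),\qquad Tx=R(x,x-\rho Ax),$$

and define $R_n,T_n$ in the same way from $W_n$.

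**Lemma 3.1.** *The solutions of* (2.1) *are the fixed points of $T$. The mappings $R$ and $R_n$ are $k$-Lipschitz continuous in $x$ and firmly nonexpansive in $z$. The mappings $T$ and $T_n$ are $(k+S_-)$-Lipschitz continuous, and $T_n\to T$ pointwise.*

*Proof.* The equation $Tu=u$ says that $g(u)=J_\rho^{W(\cdot,d(u))}(g(u)-\rho Au)$, which is (2.1). Translations preserve firm nonexpansiveness. In the formula

$$R(x,z)=z-\big(I-J_\rho^{W(\cdot,d(x))}\big)\big(z-(I-g)(x)\big),$$

the two occurrences of $x$ contribute the Lipschitz constants $\mu s$ and $l$. The same holds for $R_n$. The last assertions follow from (H1) and (H3). ∎

**Algorithm 3.1.** Given $u_0\in H$, compute

$$\begin{aligned}w_n&=(1-a_n''-b_n'')u_n+a_n''T_nu_n+b_n''r_n,\\ v_n&=(1-a_n'-b_n')u_n+a_n'T_nw_n+b_n'q_n,\\ u_{n+1}&=(1-a_n-b_n)u_n+a_nT_nv_n+b_np_n.\end{aligned}$$

Each line is a convex combination, the sequences $\{p_n\},\{q_n\},\{r_n\}$ are bounded, and

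$$\sum a_n=\infty,\qquad a_n'\to0,\qquad b_n'\to0,\qquad\{b_n\}\text{ is negligible}.$$

**Remark 3.1.** This is the algorithm of [8], with the added requirement that the middle weights $a_n'$ tend to zero. Both error conditions of [8] are covered, and so is the perturbed Mann iteration.

In this section and the next, $C$ denotes constants independent of $n$, and $\{\omega_n\}$ denotes negligible sequences. Both may change from line to line. For a solution $u$ of (2.1), put

$$\begin{gathered}x_n=u_n-u,\qquad Fx=\rho(A(u+x)-Au),\qquad E=I-F,\\ \zeta_n=T_nu-u,\qquad\Pi_nz=R_n(u,u-\rho Au+z)-T_nu.\end{gathered}$$

Then $\zeta_n\to0$, and $\Pi_n$ is firmly nonexpansive with $\Pi_n0=0$.

**Lemma 3.2.** *There are $e_n,e_n'\in H$ with $\|e_n\|\le k\|x_n\|$ and $\|e_n'\|\le\omega_n(1+\|x_n\|)$ such that*

$$x_{n+1}=x_n+a_n(\Pi_nEx_n-x_n+e_n)+e_n'. \tag{3.1}$$

*Proof.* Take $e_n=R_n(u_n,u_n-\rho Au_n)-R_n(u,u_n-\rho Au_n)$. Then $\|e_n\|\le k\|x_n\|$ and $T_nu_n-u=\Pi_nEx_n+e_n+\zeta_n$. Hence (3.1) holds with

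$$e_n'=a_n\zeta_n+a_n(T_nv_n-T_nu_n)+b_n(p_n-u_n).$$

Lemma 3.1 gives first $\|w_n-u\|\le C(1+\|x_n\|)$, and then $\|v_n-u_n\|\le C(a_n'+b_n')(1+\|x_n\|)$. The bound on $e_n'$ follows. ∎

## 4. Existence and Convergence

Put

$$\beta=\frac{2k_*}{S_+}\in(0,1),\qquad\lambda=\frac{1-\beta}{\beta}=\frac{S_-}{2k_*},\qquad Q(x,y)=\langle x,y\rangle-\frac\beta4\|x+y\|^2.$$

Let $x=v-v'$ and $y=\rho(Av-Av')$, where $v,v'\in H$. Since $Q(x,y)=(1-\frac\beta2)\langle x,y\rangle-\frac\beta4(\|x\|^2+\|y\|^2)$, hypothesis (H1) gives

$$Q(x,y)\ge\Big(M-\frac{\beta S_+^2}{4}\Big)\|x\|^2=\frac{k_*S_-}{2}\|x\|^2=\lambda k_*^2\|x\|^2. \tag{4.1}$$

Existence follows from the Peaceman–Rachford device of [6].

**Lemma 4.1.** *If $k<k_*$, then* (2.1) *has exactly one solution $u$.*

*Proof.* We have $4Q(x,y)=(1-\beta)\|x+y\|^2-\|x-y\|^2$. For $x,y$ as in (4.1), the Cauchy–Schwarz inequality therefore gives

$$\|x+y\|^2\ge\frac{\|x-y\|^2}{1-\beta}+\frac{4k_*^2\|x\|^2}{\beta}\ge(\|x-y\|+2k_*\|x\|)^2.$$

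As $A$ is continuous and monotone, $I+\rho A$ is bijective. Define $\Psi:H\to H$ by

$$\Psi(v+\rho Av)=2R(v,v-\rho Av)-(v-\rho Av).$$

By Lemma 3.1, the increment of $\Psi$ corresponding to the increment $x+y$ has norm at most

$$\|x-y\|+2k\|x\|\le\Big(1-\frac{2(k_*-k)}{1+\rho L}\Big)\|x+y\|.$$

So $\Psi$ is a contraction. It fixes $v+\rho Av$ if and only if $Tv=v$. ∎

The first theorem is the standard argument for strongly pseudo-contractive mappings (compare [7]). It is included as a benchmark for the examples.

**Theorem 4.1.** *Assume* (H1)–(H3)*, $\Gamma<4$ and $a_n\to0$. Then Algorithm 3.1 converges strongly to the unique solution of* (2.1).

*Proof.* Since $k<k_0<k_*$, Lemma 4.1 applies. From $\|2\Pi_nz-z\|\le\|z\|$ we obtain

$$\langle\Pi_nEx,x\rangle\le\tfrac12\big(\langle Ex,x\rangle+\|Ex\|\|x\|\big)\le(1-k_0)\|x\|^2.$$

Squaring (3.1) gives

$$\|x_{n+1}\|^2\le(1-2(k_0-k)a_n+Ca_n^2)\|x_n\|^2+\omega_n(1+\|x_n\|^2).$$

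The sequence $\{a_n^2\}$ is negligible, so Lemma 2.2 applies. ∎

We now turn to the convex case, with $k<k_*$. The number $\varphi(g(u),d(u))$ is finite by (2.1). Put

$$\psi_n(p)=\rho\big[\varphi_n(g(u)+p,d(u))-\varphi(g(u),d(u))+\langle Au,p\rangle\big],$$

and let $h_n$ correspond to $\psi_n$ as in Lemma 2.3. Then

$$\nabla h_n(z)=J_\rho^{W_n(\cdot,d(u))}(g(u)-\rho Au+z)-g(u)=\Pi_nz+\zeta_n.$$

Define

$$V_n(x)=Q(x,Fx)+h_n(Ex)-h_n(0)-\langle\zeta_n,Ex\rangle.$$

By (4.1) and Lemma 2.3,

$$\lambda k_*^2\|x\|^2\le V_n(x)\le C_0\|x\|^2,\qquad C_0=\rho L+\tfrac12S_-^2. \tag{4.2}$$

**Lemma 4.2.** *In the convex case, if $k<k_*$, then for all $n$ with $a_n\le a_*$,*

$$V_n(x_{n+1})\le V_n(x_n)-\lambda(k_*^2-k^2)a_n\|x_n\|^2+\omega_n(1+\|x_n\|^2). \tag{4.3}$$

*Proof.* Write $x=x_n$, $e=e_n$ and $t=a_n$, and put

$$y=Fx,\qquad p=\Pi_n(x-y),\qquad\dot x=p-x+e.$$

We first prove

$$V_n(x+t\dot x)\le V_n(x)-t\lambda(k_*^2-k^2)\|x\|^2. \tag{4.4}$$

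We may assume $t>0$. Let

$$\dot y=\frac{F(x+t\dot x)-Fx}{t},\qquad X=x+\dot x=p+e,\qquad Y=y+\dot y.$$

Since $Q$ is a quadratic form on $H\times H$,

$$Q(x+t\dot x,y+t\dot y)=(1-t)Q(x,y)+tQ(X,Y)-t(1-t)Q(\dot x,\dot y).$$

Together with Lemma 2.3, this gives

$$\begin{aligned}\frac{V_n(x+t\dot x)-V_n(x)}{t}\le{}&\big[Q(X,Y)+\langle p,\dot x-\dot y\rangle\big]-Q(x,y)\\&-\Big[(1-t)Q(\dot x,\dot y)-\frac t2\|\dot x-\dot y\|^2\Big].\end{aligned}\tag{4.5}$$

By (4.1) and $\|\dot x-\dot y\|\le S_-\|\dot x\|$, the last bracket is at least $\frac12S_-((1-t)k_*-tS_-)\|\dot x\|^2$. This is nonnegative because $t\le a_*=k_*/(k_*+S_-)$.

Firm nonexpansiveness gives $\langle p,x-y\rangle\ge\|p\|^2$, so

$$\langle p,\dot x-\dot y\rangle\le\langle p,X-Y-p\rangle=-\langle X-e,Y-e\rangle.$$

The first bracket in (4.5) is therefore at most

$$\langle e,X+Y\rangle-\frac\beta4\|X+Y\|^2-\|e\|^2\le\Big(\frac1\beta-1\Big)\|e\|^2\le\lambda k^2\|x\|^2.$$

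Since $Q(x,y)\ge\lambda k_*^2\|x\|^2$, we obtain (4.4).

Finally, $F$, $E$ and $\Pi_n$ are uniformly Lipschitz continuous and vanish at $0$. Hence

$$|V_n(z)-V_n(z')|\le C(\|z\|+\|z'\|)\|z-z'\|.$$

Take $z=x+t\dot x$, for which $\|z\|\le C\|x_n\|$, and $z'=z+e_n'=x_{n+1}$. This proves (4.3). ∎

Thus a step of the algorithm decreases $V_n$, up to negligible errors. It remains to control the change from $V_n$ to $V_{n+1}$, and here the direction of approximation enters.

**Theorem 4.2.** *In the convex case, assume* (H1)–(H3)*, $k<k_*$, and $a_n\le a_*$ for all large $n$. Suppose that $\varphi_n\le\varphi_{n+1}$ for all $n$ and $\varphi_n\to\varphi$ pointwise. Then Algorithm 3.1 converges strongly to the unique solution of* (2.1).

*Proof.* The functionals $\psi_n$ are nondecreasing in $n$, and $\psi_n(0)\uparrow0$. Therefore

$$h_n\ge h_{n+1}\ge-\psi_{n+1}(0)\ge0.$$

For $n\ge j$ we have $h_n(0)=-\frac12\|\zeta_n\|^2-\psi_n(\zeta_n)\le-\psi_j(\zeta_n)$. Lower semicontinuity gives $\limsup_nh_n(0)\le-\psi_j(0)$. Letting $j\to\infty$, we get $h_n(0)\to0$.

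Put

$$\alpha_n=Q(x_n,Fx_n)+h_n(Ex_n)=V_n(x_n)+h_n(0)+\langle\zeta_n,Ex_n\rangle.$$

With $\eta_n=h_n(0)+\|\zeta_n\|^2\to0$, we have

$$\lambda k_*^2\|x_n\|^2\le\alpha_n\le C\|x_n\|^2+\eta_n. \tag{4.6}$$

Because $h_{n+1}\le h_n$,

$$\alpha_{n+1}-\alpha_n\le V_n(x_{n+1})-V_n(x_n)+\langle\zeta_n,Ex_{n+1}-Ex_n\rangle.$$

By (3.1), the last term is at most $C\|\zeta_n\|(a_n+\omega_n)(1+\|x_n\|)$. The sequences $\{a_n\|\zeta_n\|\}$ and $\{a_n\eta_n\}$ are negligible. Thus (4.3) and (4.6) give, for some $\theta>0$ and all large $n$,

$$\alpha_{n+1}\le(1-\theta a_n)\alpha_n+\omega_n(1+\alpha_n).$$

Lemma 2.2 and (4.6) show that $x_n\to0$. ∎

**Remark 4.1.** Theorem 4.2 includes the unperturbed algorithm, $\varphi_n=\varphi$. Suppose that $g=I$ and the functionals do not depend on their second argument. Then $\varphi_n\uparrow\varphi$ implies (H3) with $\mu=0$ (see [1]), so $k=0$. In that case the theorem covers, for every $\rho>0$, decreasing closed convex sets with intersection $K$, increasing penalties with limit $I_K$, and Moreau–Yosida regularizations with parameters decreasing to zero.

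Other convex approximations are safe if they are changed slowly. The proof is the dwell-time argument for switched systems [9].

**Theorem 4.3.** *In the convex case, assume* (H1)–(H3)*, $k<k_*$, and $a_n\le a_*$ for all large $n$. There is $\tau_*=\tau_*(m,L,\rho,k)$ with the following property. If $0=n_0<n_1<\cdots$, and on each block $n_j\le n<n_{j+1}$ the functional $\varphi_n$ is fixed and $\sum a_n\ge\tau_*$, then Algorithm 3.1 converges strongly to the unique solution of* (2.1).

*Proof.* Let

$$\theta=\frac{\lambda(k_*^2-k^2)}{C_0}\le1,\qquad C_1=\frac{C_0}{\lambda k_*^2}\ge1,\qquad\tau_*=\frac2\theta\log C_1.$$

For $n_j\le n<n_{j+1}$, put $\kappa_n=\min\{C_1,\exp(\frac\theta2\sum_{p=n_j}^{n-1}a_p)\}$. We claim that

$$\kappa_{n+1}V_{n+1}\le e^{\theta a_n/2}\kappa_nV_n.$$

Inside a block this holds because $V_{n+1}=V_n$. At the end of a block, $\kappa_{n+1}=1$, $V_{n+1}\le C_1V_n$ by (4.2), and $C_1\le e^{\theta a_n/2}\kappa_n$ by the choice of $\tau_*$.

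Set $\alpha_n=\kappa_nV_n(x_n)$. Since $e^{t/2}(1-t)\le1-t/4$ on $[0,1]$, inequalities (4.2) and (4.3) give

$$\alpha_{n+1}\le(1-\theta a_n/4)\alpha_n+\omega_n(1+\alpha_n)$$

for large $n$. Apply Lemma 2.2. ∎

## 5. Examples

In Examples 5.1–5.3, $H$ is a complex Hilbert space, regarded as a real one by taking the real part of its inner product. We take

$$g=a=b=c=d=I,\qquad f=0,\qquad N(x,y,z)=\big(1-m+i\sqrt{L^2-m^2}\big)x.$$

Then $\rho A$ is multiplication by $M-iB$, so (H1) and (H2) hold with $l=0$ and $s=1$. For a nonempty closed convex set $K$ and a $k$-Lipschitz mapping $\Lambda:H\to H$, let

$$\varphi(v,y)=I_K(v-\Lambda y)-\rho^{-1}\langle\Lambda y,v\rangle. \tag{5.1}$$

Completing the square shows that $J_\rho^{W(\cdot,y)}z=P_Kz+\Lambda y$. Hence

$$Tx=P_K((1-M+iB)x)+\Lambda x.$$

We obtain $\varphi_n$ by replacing $K$ with $K_n$ in (5.1). Then (H3) holds with $\mu=k$ whenever $P_{K_n}\to P_K$ pointwise.

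In the first two examples, $0\le k<\min\{1,M\}$ and $\Lambda y=ky$. For $k=0$ they are ordinary variational inequalities. If $0\in K$, then $0$ is the only solution. Indeed, if $Tx=x$, then $p=(1-k)x$ is the projection of $z=(1-M+iB)x$, and so

$$0\le\langle z-p,p\rangle=-(1-k)(M-k)\|x\|^2.$$

We shall make the iterates follow a curve on the unit sphere. Let $\nu$ be a probability density on $(0,\infty)$ with finite fourth moment, and let $H$ be the complex space $L^2(\nu(\xi)\,d\xi)$. For real $\tau$, define the following functions of $\xi$:

$$U(\tau)=e^{i\xi\tau},\qquad Y(\tau)=(1-k+i\xi)U(\tau),\qquad Z(\tau)=(1-M+iB)U(\tau).$$

We have $\|U(\tau)\|=1$, and the norms of $U'$, $U''$, $Y$ and $Y'$ are finite and constant. Moreover,

$$U'=Y-(1-k)U. \tag{5.2}$$

By the Riemann–Lebesgue lemma, $U(\tau)$ and $Y(\tau)$ tend weakly to $0$ as $\tau\to\infty$. The function

$$\begin{aligned}G(t)&=\langle Z(\tau)-Y(\tau),Y(\tau-t)\rangle\\&=\operatorname{Re}\int_0^\infty(k-M+i(B-\xi))(1-k-i\xi)e^{i\xi t}\nu(\xi)\,d\xi\end{aligned}\tag{5.3}$$

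does not depend on $\tau$, and

$$G(0)=\int_0^\infty\xi(B-\xi)\nu(\xi)\,d\xi-(1-k)(M-k). \tag{5.4}$$

**Lemma 5.1.** *For each $\eta>0$ there are $\delta\in(0,\frac14]$ and $\varepsilon\in(0,a_*]$ with the following property. Put $Y_j=Y(j\varepsilon)$ for $j\ge0$, and let $\Omega_j$ be closed convex sets such that $Y_j\in\Omega_j$ and*

$$\langle Z(j\varepsilon)-Y_j,Y_j-v\rangle\ge\eta\|Y_j-v\|,\qquad\forall v\in\Omega_j. \tag{5.5}$$

*Run Algorithm 3.1 with*

$$\begin{gathered}a_n,a_n'\le\varepsilon,\qquad b_n=b_n'=b_n''=0,\qquad\|u_0-U(0)\|\le\delta,\\ K_n=\Omega_{\lfloor\tau_n/\varepsilon\rfloor},\qquad\text{where }\tau_n=\sum_{p<n}a_p.\end{gathered}\tag{5.6}$$

*Then $\|u_n-U(\tau_n)\|\le\delta$ for all $n$. Consequently $\frac34\le\|u_n\|\le\frac54$, and $\{u_n\}$ has no strongly convergent subsequence.*

*Proof.* If $\|z-Z(j\varepsilon)\|\le\eta$, then (5.5) gives $\langle z-Y_j,v-Y_j\rangle\le0$ for all $v\in\Omega_j$. Thus $P_{\Omega_j}z=Y_j$ for all such $z$.

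Choose $\delta\in(0,\frac14]$ with $2S_-\delta\le\eta$. In this proof the constants $C$ depend only on $\nu,k,M,B$. Choose $\varepsilon\in(0,a_*]$ so that $C\varepsilon\le(1-k)\delta$ for each of the finitely many constants below.

Suppose that $\|u_n-U(\tau_n)\|\le\delta$, and put $j=\lfloor\tau_n/\varepsilon\rfloor$. Since $Y_j\in K_n$, we have $\|T_nx\|\le C(1+\|x\|)$. Hence $\|w_n\|\le C$ and $\|v_n-u_n\|\le C\varepsilon$. It follows that

$$\|v_n-U(j\varepsilon)\|\le\delta+C\varepsilon\le2\delta.$$

So $(1-M+iB)v_n$ is within $\eta$ of $Z(j\varepsilon)$, and $T_nv_n=Y_j+kv_n$. Therefore

$$u_{n+1}=(1-(1-k)a_n)u_n+a_nY_j+ka_n(v_n-u_n).$$

By (5.2) and Taylor's formula,

$$\|U(\tau_{n+1})-(1-(1-k)a_n)U(\tau_n)-a_nY(\tau_n)\|\le Ca_n^2.$$

Since $\|Y_j-Y(\tau_n)\|\le C\varepsilon$, subtraction yields

$$\|u_{n+1}-U(\tau_{n+1})\|\le(1-(1-k)a_n)\delta+C\varepsilon a_n\le\delta.$$

This completes the induction. Finally, $U(\tau_n)$ tends weakly to $0$, so every weak cluster point of $\{u_n\}$ has norm at most $\frac14$. A strong cluster point would have norm at least $\frac34$, so none exists. ∎

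**Example 5.1 (failure of Galerkin approximation).** *Let $0<m<L$, $\rho>0$ and $k\ge0$ satisfy $\Gamma>2\pi$. There are a separable space $H$, a bounded closed convex set $K\ni0$, finite-dimensional subspaces $H_0\subset H_1\subset\cdots$ with dense union, and $\delta,\varepsilon>0$ with the following property. For $\Omega_j=K\cap H_j$ and every run satisfying* (5.6)*, hypotheses* (H1)–(H3) *hold and $\varphi_{n+1}\le\varphi_n$. The exact problem and all the approximate problems have the unique solution $0$. Nevertheless, $\{u_n\}$ is bounded and has no strongly convergent subsequence.*

*Proof. Step 1: choice of the density.* Put

$$\sigma=\frac{B}{\sqrt{2\pi}},\qquad\nu(\xi)=\sqrt{\frac2\pi}\,\frac1\sigma e^{-\xi^2/(2\sigma^2)}.$$

By (5.4), $G(0)=\sigma^2-(1-k)(M-k)$. This is positive because $\Gamma>2\pi$. We show that

$$G(0)-G(t)\ge\min\{G(0),(1-k)\sigma^2t\},\qquad\forall t\ge0. \tag{5.7}$$

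For $x\ge0$ let

$$r(x)=e^{-x^2/2},\qquad D(x)=\int_0^\infty e^{-y^2/2}\sin(xy)\,dy,\qquad\chi(x)=2D(x)-xr(x).$$

Integration by parts gives $D'=1-xD$. Since $D(0)=0$, we get $D(x)=r(x)\int_0^xe^{y^2/2}dy$. Hence $\chi(x)\ge xr(x)$. Using $e^{x^2/2}-1=\int_0^xye^{y^2/2}dy$, we also get

$$r-\chi'=2r-2+2xD-x^2r=r(x)\Big[2\int_0^x(x-y)e^{y^2/2}dy-x^2\Big]\ge0.$$

By (5.3), $G=\Phi'-(1-k)\Phi$, where

$$\Phi(t)=\int_0^\infty\big[(M-k)\cos\xi t+(B-\xi)\sin\xi t\big]\nu(\xi)\,d\xi=(M-k)r(\sigma t)+\sigma\chi(\sigma t).$$

The inequalities $r'\le0$, $\chi'\le r$ and $\chi\ge xr$ now give

$$G(t)\le r(\sigma t)\big[G(0)-(1-k)\sigma^2t\big].$$

Thus $G(0)-G(t)$ is at least a convex combination of $G(0)$ and $(1-k)\sigma^2t$. This proves (5.7).

*Step 2: the sets.* We have $\|Y(\tau)-Y(\tau-t)\|\le C\min\{1,t\}$ for $t\ge0$. By (5.7) and $G(0)>0$, there is $\eta>0$, independent of $\tau$, such that

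$$\langle Z(\tau)-Y(\tau),Y(\tau)-v\rangle\ge\eta\|Y(\tau)-v\|$$

for $v=0$ and for all $v=Y(\tau')$ with $\tau'\le\tau$. The points $v$ satisfying this inequality form a convex set. Take $\delta,\varepsilon$ from Lemma 5.1, and put

$$\Omega_j=\operatorname{conv}\{0,Y_0,\dots,Y_j\},\qquad K=\overline{\bigcup\nolimits_j\Omega_j}.$$

Then (5.5) holds, the sets $\Omega_j$ increase, and $K$ is bounded. Moreover,

$$\|P_{\Omega_j}z-P_Kz\|^2\le\operatorname{dist}(z,\Omega_j)^2-\operatorname{dist}(z,K)^2\to0,\qquad\forall z\in H.$$

So $\Omega_j\to K$ in the sense of Mosco [10], and (H3) holds. Lemma 5.1 gives the assertion about $\{u_n\}$. Uniqueness of the solution $0$ was shown after (5.1).

*Step 3: the subspaces.* All spans are real. Let $H'$ be the closed span of $\{Y_p\}_{p\ge0}$, and let $\{f_p\}_{p\ge0}$ be dense in its orthogonal complement. The spaces

$$H_j=\operatorname{span}\{Y_0,\dots,Y_j,f_0,\dots,f_j\}$$

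increase and have dense union. Clearly $\Omega_j\subset K\cap H_j$.

Conversely, let $v\in K\cap H_j$. Write $v$ as a limit of finite sums $\sum_pc_p^{(n)}Y_p$ with $c_p^{(n)}\ge0$ and $\sum_pc_p^{(n)}\le1$. After passing to a subsequence, $c_p^{(n)}\to c_p$ for each $p$, where $c_p\ge0$ and $\sum c_p\le1$. Since $\langle z,Y_p\rangle\to0$ for every $z\in H$, we can pass to the limit in $\sum_pc_p^{(n)}\langle z,Y_p\rangle$. This gives $v=\sum c_pY_p$.

On the other hand, $v\in H'\cap H_j=\operatorname{span}\{Y_0,\dots,Y_j\}$. Subtract the two representations and divide by $1-k+i\xi$. We obtain

$$\sum_{p\ge0}c_p'e^{ip\varepsilon\xi}=0\quad\text{for almost every }\xi>0,$$

where $\sum|c_p'|<\infty$ and $c_p'=c_p$ for $p>j$. By uniqueness of Fourier coefficients, all $c_p'$ vanish. Hence $v\in\Omega_j$. ∎

**Remark 5.1.** Suppose that also $k<k_*$ in Example 5.1. This holds, for instance, when $k=0$ and $\rho>2\pi m/(L^2-m^2)$. By Theorem 4.2, the algorithm with the same weights converges from every starting point if it uses $K$ throughout, or any single set $K\cap H_j$ throughout. The failure is caused by the refinement alone.

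**Example 5.2 (the constant 4 is best possible).** Let $\Gamma>4$. Take $\nu$ uniform on a sufficiently short interval centred at $B/2$. Then $G(0)>0$ by (5.4). The segments $\Omega_j=\operatorname{conv}\{0,Y_j\}$ satisfy (5.5) with $\eta=G(0)/\|Y(0)\|$. Also,

$$\|P_{\Omega_j}z\|\le\frac{|\langle z,Y_j\rangle|}{\|Y(0)\|}\to0,\qquad\forall z\in H,$$

so (H3) holds with $K=\{0\}$. By Lemma 5.1, no run satisfying (5.6) converges strongly. Here $\varphi_n\le\varphi$, so the monotone convergence in Theorem 4.2 cannot be replaced by that inequality.

The last example is a variant of the construction in [15, Theorem 3.6].

**Example 5.3 (Theorems 4.2 and 4.3 fail for $k\ge k_*$).** Let $H=\mathbb C$ and $z_\pm=1\pm(M-iB)$, so that $|z_\pm|=S_\pm$. Let $K_n=K$ be the real line through $0$ whose reflection $2P_K-I$ sends $z_-/S_-$ to $z_+/S_+$. Put $\Lambda y=k_*z_+y/S_++y_0$, which is $k$-Lipschitz for every $k\ge k_*$. Then $Tx=T^0x+y_0$, where $T^0$ is real linear and

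$$T^0(1)=\frac12\Big(z_-+\frac{S_-}{S_+}z_+\Big)+\frac{k_*}{S_+}z_+=\frac{z_-+z_+}{2}=1.$$

Thus $I-T^0$ is singular. If $y_0$ lies outside its range, then (2.1) has no solution.

**Remark 5.2.** Tuning $\rho$ does not remove the difference between the two directions of approximation. Suppose that

$$\frac{\pi m^2}{2(L^2-m^2)}<k<\frac mL,$$

which is possible whenever $L\ge3m$. Then $k<k_*$ for all large $\rho$, as Theorem 4.2 requires. However, for each $\rho>0$ its conclusion fails for some data with these constants and $\varphi_{n+1}\le\varphi_n$. If $M\le k$, use Example 5.3. If $M>k$, then

$$(1-k)(M-k)<\rho m-\frac{\pi m^2}{2(L^2-m^2)}\le\frac{B^2}{2\pi},$$

and Example 5.1 applies. In the opposite direction, $k_0=m^2/L^2$ for $\rho=2m/L^2$, so Theorem 4.1 covers every $k<m^2/L^2$.

**Remark 5.3.** The conditions stated in [8, Theorem 4.1] for $\rho>1$ can appear weaker than (1.1), but they are not sufficient as written. The estimate (4.7) there multiplies a one-sided bound by $2\rho(1-\rho)$, which is then negative. For a counterexample take $H=\mathbb R$, $g=a=b=c=d=I$, $f=0$, $W=W_n=0$ and $N(x,y,z)=-x/2-y+z$. In the notation of [8], choose

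$$\alpha=\xi=\tfrac12,\qquad p=q=r=s=\beta=h=\zeta=\eta=1,\qquad l=\mu=0.01.$$

Conditions (4.2) and (4.5) of [8] hold for $\rho=2$. With $a_n=1$ and all other weights zero, the iterates are $u_n=(-2)^nu_0$.
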